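# A BEST POSSIBLE TRADE-OFF FOR SERVICE WITHIN THE OPTIMAL k-CENTER RADIUS

Claude

*Autonomous unpublished manuscript*

A 2-approximate solution of the $k$-center problem with triangle inequality may leave almost every vertex at twice the optimal radius. In this paper we determine how many centers a polynomial algorithm needs if it must keep the factor 2 and also serve a fraction $f$ of the vertices within the optimal radius itself. For every fixed rational $f\in(0,1)$ we give a deterministic polynomial algorithm that uses at most $\beta(f)k$ centers, where
$$\beta(f)=1-f+\ln\frac1{1-f}.$$
Unless $P=NP$, no smaller coefficient is possible, even if the two distance factors 2 and 1 are relaxed to $3-\varepsilon$ and $2-\varepsilon$.

In particular, it is NP-hard to find a dominating set of the square of a graph $G$ that is no larger than a minimum dominating set of $G$ and dominates one percent of the vertices in $G$. The same threshold holds for lotteries over sets of centers, with the lower bound assuming $NP\ne RP$.

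**1. Introduction.** In the $k$-center problem we are given a finite set $V$, symmetric distances $w_{(u,v)}$ obeying the triangle inequality, and an integer $k$ with $1\le k\le|V|$. Write $w(v,S)=\min_{s\in S}w_{(v,s)}$. The optimal radius $W^*$ is the least value of $\max_v w(v,S)$ over sets $S$ of $k$ centers. Let $G(W)$ be the graph joining the pairs at distance at most $W$, and let $\gamma(G)$ be the size of a minimum dominating set of a graph $G$. Then $W^*$ is the least $W$ with $\gamma(G(W))\le k$.

The square $G^2$ joins the vertices that are at most two steps apart in $G$. Hochbaum and Shmoys [HS] obtained a 2-approximation algorithm by finding a dominating set of $G^2$ with at most $\gamma(G)$ vertices. The factor 2 cannot be lowered unless $P=NP$ [HN]. That lower bound, however, concerns only the worst served vertex. It leaves open whether most vertices could receive the service they would get from an optimal solution.

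We therefore ask how much of $G$ itself such a dominating set of $G^2$ can be made to dominate. Call a set *$f$-good* if it dominates $G^2$ and dominates at least $f|V|$ vertices in $G$. A minimum dominating set of $G$ is $f$-good for every $f$, so the difficulty is purely computational. We show that an $f$-good set of size at most $\beta(f)\gamma(G)$ can be found in polynomial time, and that any smaller coefficient is NP-hard to attain.

The coefficient $\beta(0)=1$ is that of [HS], and $\beta(f)=1+f^2/2+O(f^3)$. Thus with exactly $k$ centers no constant fraction can be promised, whereas $1.01k$ centers suffice for 13 percent of the vertices and $1.2k$ centers suffice for one half. For comparison, the union of the solution of [HS] with a greedy partial cover has coefficient $1+\ln\frac1{1-f}$. The hardness of maximum coverage [F] points to a lower bound of $\ln\frac1{1-f}$. The threshold lies strictly between the two.

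The closest earlier work we know is that of Harris, Li, Pensyl, Srinivasan and Trinh [HLPST]. They construct a random set of $k$ centers for which each vertex has expected distance at most $1.608W^*$, and they give a lower bound of $1+1/e$ for this factor. Their worst case guarantee is $3W^*$ rather than $2W^*$. Our result shows that this loss is necessary: unless $NP=RP$, a worst case guarantee below $3W^*$ excludes every constant below 2 for the expected distance. Alamdari and Shmoys [AS] approximate the center and median objectives simultaneously, with larger constants. Chuzhoy et al. [C] prove that 3 is the threshold for the center problem with costs, using the hardness of hypergraph vertex cover [DGKR]. We also use hypergraphs of that kind. Our instances have no costs, and the main task is to make one nearly regular graph hard for both partial domination and vertex cover, with the same hidden solution.

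We use the following notation. The set $N(v)$ consists of $v$ and its neighbors, and $N(S)=\bigcup_{v\in S}N(v)$. For a function $y$ on $V$ we put $y(U)=\sum_{u\in U}y(u)$. Finally, $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$.

**2. Strong stable sets and fractional dominating sets.** A set is *strongly stable* if the neighborhoods $N(v)$ of its members are pairwise disjoint. The first lemma is the duality argument of [HS], applied to the part of the graph that is not yet dominated. In both lemmas of this section, $S\subseteq V$, $U=V-N(S)$, and $y\ge0$ satisfies
$$y(N(u))\ge1\qquad\text{for all }u\in U.\tag{1}$$

LEMMA 1. *In polynomial time, $S$ can be extended to a dominating set of $G^2$ by adding at most $y(U)$ vertices.*

PROOF. As long as some vertex is more than two steps from the current set, add it. The added vertices form a strong stable set, and their neighborhoods lie in $U$. By (1), each of these disjoint neighborhoods has $y$-weight at least 1. ∎

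LEMMA 2. *For every nonnegative function $a$ on $V$, $\ \sum_v y(v)\,a(N(v)\cap U)\ge a(U)$.*

PROOF. The left side equals $\sum_{u\in U}a(u)\,y(N(u))$. ∎

These lemmas explain the form of $\beta$. Let $y$ be a fractional dominating set of weight $k$, and draw $\lambda k$ centers independently from $y/k$. Each vertex remains undominated with probability at most $e^{-\lambda}$. The expected undominated *$y$-weight* is therefore at most $e^{-\lambda}k$, and by Lemma 1 this bounds the expected cost of completing the solution. If $e^{-\lambda}=1-f$, the total is $(\lambda+e^{-\lambda})k=\beta(f)k$. The related idea of covering a set of centers, rather than their clients, is used in [PV] for the asymmetric problem.

**3. The algorithm.** We now meet both requirements at once, without randomness or an error term. Fix a rational $f\in(0,1)$ and put $q=1-f$, $\lambda=\ln(1/q)$ and $\beta=\beta(f)=\lambda+e^{-\lambda}$. Fix integers
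$$K\ge\frac{\lambda}{\beta-1},\qquad g\ge\frac{1+K\lambda/q}{\beta-1}.$$
We allow the vertices to have different demands.

*Algorithm Two-Radii.* INPUT: An instance of the $k$-center problem, and rational demands $a(v)\ge0$ with $a(V)=1$.

OUTPUT: A set $S$ with $|S|\le\beta k$.

```
begin
  if k ≤ g then find an optimal solution by enumeration, output it and halt
  κ := k − g
  find the least distance W for which, in G(W), there are a set S₀ of g
      vertices and a vector y ≥ 0 with y(V) = κ and
      y(N(u)) ≥ 1 for all u ∉ N(S₀)
  S := S₀          {from here on, U denotes V − N(S) in G(W)}
  while a(U) > q and some v has a(N(v) ∩ U) ≥ K/κ do
      S := S ∪ {v}
  while a(U) > q do
    begin
      c := q·y(U)/a(U)
      choose v maximizing (κ − c)·a(N(v) ∩ U) + q·y(N(v) ∩ U)
      S := S ∪ {v}
    end
  extend S as in Lemma 1 and output S
end
```

THEOREM 1. *For fixed rational $f\in(0,1)$, Algorithm Two-Radii runs in polynomial time and produces at most $\beta(f)k$ centers. Every vertex is within $2W^*$ of a center, and vertices of total demand at least $f$ are within $W^*$ of a center.*

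PROOF. We may assume $k>g$. The search for $W$ requires one linear program for each distance and each $S_0$. We have $W\le W^*$, since we may take $S_0$ to be $g$ of the $k$ optimal centers and $y$ to be the indicator of the others. Condition (1) holds throughout, because $U$ only shrinks. On termination $a(N(S))\ge f$ and $S$ dominates $G(W)^2$, which gives both distance guarantees. It remains to bound the number of centers.

If neither loop is entered, Lemma 1 gives $|S|\le g+\kappa=k$. Otherwise write $A=a(U)$ and $B=y(U)\le\kappa$. While $A>q$, put $c=qB/A<\kappa$ and
$$\Phi=|S-S_0|+\kappa\ln(A/q)+c.$$

Suppose that $A>q$ after $j\ge0$ passes through the first loop. Then $A\le1-jK/\kappa$, so $\lambda'=\ln(A/q)$ satisfies $0<\lambda'\le\lambda-jK/\kappa$. The convex function $x+e^{-x}$ has the values 1 and $\beta$ at $0$ and $\lambda$. Hence
$$\Phi\le j+\kappa(\lambda'+e^{-\lambda'})\le j+\kappa\Big(\beta-(\lambda-\lambda')\frac{\beta-1}{\lambda}\Big)\le\beta\kappa .$$

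Next consider a pass through the second loop. For a vertex $v$ put $\alpha=a(N(v)\cap U)/A$ and $b=q\,y(N(v)\cap U)/A$. If $v$ is drawn from $y/\kappa$, Lemma 2 gives $\mathbb E\alpha\ge1/\kappa$ and $\mathbb Eb\ge c/\kappa$. The vertex that the algorithm chooses therefore satisfies
$$(\kappa-c)\alpha+b\ge1.\tag{2}$$
In particular, $U$ shrinks in every pass of either loop, so there are at most $|V|$ passes.

Suppose the pass is not the last. The new value of $c$ is $c'=(c-b)/(1-\alpha)<\kappa$, so $c'-c=c'\alpha-b\le\kappa\alpha$. By (2), the change in $\Phi$ is
$$1+\kappa\ln(1-\alpha)+c'\alpha-b\ \le\ 1-(\kappa-c)\alpha-b+(c'-c)\alpha\ \le\ \kappa\alpha^2 .$$
Since the first loop has ended, $\kappa\alpha\le K/q$. The values of $\alpha$ in these passes sum to at most $\lambda$, because each pass multiplies $A$ by $1-\alpha$ and $A$ remains above $q$. Thus $\Phi\le\beta\kappa+K\lambda/q$ whenever $A>q$.

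Finally, consider the state just before the last pass, in whichever loop it occurs. We have $B-c=B(1-q/A)\le\kappa\ln(A/q)$, and so $|S-S_0|+B\le\Phi$. The last pass adds one center and Lemma 1 adds at most $B$. The output therefore has size at most
$$g+1+\beta(k-g)+K\lambda/q\le\beta k.\qquad∎$$

The enumeration of $S_0$ serves only to remove an additive constant. With $g=0$ the same proof gives at most $\beta k+1+K\lambda/q$ centers.

COROLLARY 1. *For fixed rational $f\in(0,1)$, one can compute in polynomial time a probability distribution on sets $S$ of at most $\beta(f)k$ centers such that, for every $v$, $w(v,S)\le2W^*$ always and $w(v,S)\le W^*$ with probability at least $f$. In particular, $\mathbb E\,w(v,S)\le(2-f)W^*$.*

PROOF. We use the method of [CV]. Consider the system in the unknowns $a\ge0$ that has the inequality
$$f\,a(V)-a(\{v: w(v,S)\le W\})\ge1$$
for each set $S$ of at most $\beta k$ centers with radius at most $2W$. Here $W\le W^*$ is the radius used by the algorithm, which does not depend on the demands. Given any rational $a\ge0$, the algorithm, run on the normalized demands, supplies a violated inequality. (If $a=0$, all are violated.) The ellipsoid method [GLS] therefore yields an infeasible subsystem of polynomial size. By Farkas' lemma, some convex combination of its sets serves each vertex within $W$ with probability at least $f$. This combination can be found by linear programming. ∎

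**4. Games and set systems.** In this section we construct the set systems used in the lower bound.

A *2-to-1 game* consists of a biregular bipartite graph with sides $L$ and $R$, alphabets $\Sigma_L$ and $\Sigma_R$, and a map $\pi_e:\Sigma_L\to\Sigma_R$ for each edge $e$, under which every label has exactly two preimages. A labeling of the vertices satisfies $e=(v,u)$, where $v\in L$ and $u\in R$, if $\pi_e$ sends the label of $v$ to that of $u$. The *value* of the game is the largest fraction of the edges that a labeling can satisfy. We use the following result of [KMS1], [D1], [D2], [KMS2], in the form recorded in [KM, Theorem 2.1].

THE 2-TO-1 GAMES THEOREM. *For every $\delta>0$ there is a polynomial reduction from 3-SAT to 2-to-1 games whose degrees and alphabet sizes are bounded by a constant depending on $\delta$, with the following properties. If the formula is satisfiable, some labeling satisfies all edges incident to a set $L'\subseteq L$ with $|L'|\ge(1-\delta)|L|$. Otherwise the value is at most $\delta$.*

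Fix integers $t,h\ge2$, and put $D=th$ and $p=1/D$. Let $\mu_p$ be the distribution on subsets of $\Sigma_L$ that includes each label independently with probability $p$. A *literal* is a pair $(v,x)$ with $v\in L$ and $x\subseteq\Sigma_L$. It is *true* under a labeling if $x$ contains the label of $v$. This is the biased long code of [DS].

The following experiment produces $D$ literals. Its random partition of $\Sigma_R$ follows the partition systems of [F], and couplings of pairs of labels similar to the one in step 3 appear in [KM].

1. Choose $u\in R$ uniformly, and choose edges $e_i=(v_i,u)$, $i\in[t]$, independently and uniformly at $u$.
2. Partition $\Sigma_R$ into $Z_1,\dots,Z_t$ by placing each label independently in a uniformly chosen part.
3. Start with empty sets $x_{ij}$, $i\in[t]$, $j\in[h]$. Independently for each $i$ and $\tau\in Z_i$, choose $(j,j')\in[h]^2$ to be a uniform equal pair with probability $p$, and a uniform unequal pair otherwise. Put the first element of $\pi_{e_i}^{-1}(\tau)$ in $x_{ij}$ and the second in $x_{ij'}$.
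4. Output the literals $(v_i,x_{ij})$.

Given the edges, each element of $\pi_{e_i}^{-1}(\tau)$ enters a given $x_{ij}$ with probability $1/(th)=p$, and both enter with probability $p/(th)=p^2$. Hence each output literal has $v_i$ uniform in $L$ and, given the edges, $x_{ij}\sim\mu_p$. If a labeling satisfies $e_1,\dots,e_t$, then some output literal is true, since the label of $u$ lies in some $Z_i$.

LEMMA 3. *Suppose the game has value at most $p^{10}/36$. For $v\in L$ let $F_v$ map subsets of $\Sigma_L$ to $[0,1]$, let $m_v$ be its mean under $\mu_p$, and suppose $\mathbb E_v m_v=\xi p$. Then*
$$\mathbb E\prod_{i,j}\big(1-F_{v_i}(x_{ij})\big)\ \ge\ e^{-\xi}-2t^{-1/2}-4t^2p^{1/4}.$$

PROOF. We may assume $\xi\le\sqrt t$, since otherwise the right side is negative. The probability that some $v_i$ has $m_{v_i}>t^2p$ is at most $t\cdot\xi/t^2\le t^{-1/2}$. Replace $F_v$ by 0 whenever $m_v>t^2p$. This raises the left side by at most $t^{-1/2}$. We now have $m_v\le t^2p$ for all $v$, and $\mathbb E_vm_v\le\xi p$.

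For $e=(v,u)$, let $(Z,x)$ have the law of $(Z_i,x_{ij})$ given $e_i=e$, and put $g_e(Z)=\mathbb E[F_v(x)\mid Z]$. Let $g_u$ be the average of $g_e$ over the edges at $u$, and let $m_u$ be its mean. Then $\mathbb E_um_u\le\xi p$.

Given $u$ and the partition, the $t$ groups of literals are independent. The conditional expectation of the product is therefore at least
$$\prod_i\big(1-hg_u(Z_i)\big)_+\ \ge\ (1-hm_u)_+^t-h\sum_i|g_u(Z_i)-m_u| .$$
By convexity and the Cauchy–Schwarz inequality, the full expectation is at least
$$(1-\xi/t)^t-D\,(\mathbb E_u\operatorname{Var}g_u)^{1/2}.$$
Now $(1-\xi/t)^t\ge e^{-\xi}(1-\xi^2/t)\ge e^{-\xi}-1/t$. Thus it suffices to prove
$$\mathbb E_u\operatorname{Var}g_u\le16t^4p^{5/2}.\tag{3}$$

Fix $e$ and put $\theta=2p-p^2$. For $\tau\in\Sigma_R$ define
$$\chi_\tau=\frac{t\,\mathbf 1[\tau\in Z]-1}{\sqrt{t-1}},\qquad \psi_\tau=\frac{\mathbf 1[x\cap\pi_e^{-1}(\tau)\ne\emptyset]-\theta}{\sqrt{\theta(1-\theta)}} .$$
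Both have mean 0 and variance 1. If $x$ meets $\pi_e^{-1}(\tau)$ then $\tau\in Z$. It follows that $\mathbb E[\chi_\tau\mid x]=\rho\psi_\tau$, where
$$\rho^2=\frac{(t-1)\theta}{1-\theta}\le2tp\le1 .$$
Write $\chi_I$ and $\psi_I$ for the products over $\tau\in I$. Different labels $\tau$ are treated independently, so $\mathbb E[g_e\chi_I]=\rho^{|I|}\,\mathbb E[F_v\psi_I]$. The $\chi_I$ are an orthonormal basis for the functions of $Z$. The $\psi_I$ are orthonormal, so $\sum_I\mathbb E[F_v\psi_I]^2\le m_v$. Let $c_e$ be the vector with entries $\mathbb E[F_v\psi_\tau]$. Separating the terms with $|I|=1$ from those with $|I|\ge2$ gives
$$\operatorname{Var}g_u\le2tp\,\|\mathbb E_{e\ni u}c_e\|^2+4t^4p^3.\tag{4}$$

Write $c_e=c_e'+c_e''$, where $c'_e$ retains the entries of absolute value at most $p^2$. Put $s=\|c_e'\|^2$ and $H=\sum_\tau c'_{e\tau}\psi_\tau$. Since $\psi_\tau^2\le1/p$, independence gives $\mathbb EH^4\le3s^2+p^3s$. If $s\ge p^3$, Hölder's inequality yields
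$$s=\mathbb E[F_vH]\le m_v^{3/4}(4s^2)^{1/4},$$
so that $s\le2m_v^{3/2}$. In either case, $\|c'_e\|^2\le2t^3p^{3/2}$.

To bound the contribution of $c''_e$, expand $F_v$ in the orthonormal product basis of $\mu_p$, which is indexed by subsets of $\Sigma_L$. Let $\Lambda_v$ be the union of the subsets of size 1 or 2 whose squared coefficient is at least $p^4/3$. By Parseval's identity, $|\Lambda_v|\le6p^{-4}$. The function $\psi_\tau$ is a unit vector in the span of the three basis functions indexed by nonempty subsets of $\pi_e^{-1}(\tau)$. Hence $c''_e$ is supported on $\pi_e(\Lambda_v)$. As $\|c_e''\|\le1$, we obtain
$$\mathbb E_u\|\mathbb E_{e\ni u}c''_e\|^2\le\Pr\big[\pi_e(\Lambda_v)\cap\pi_{e'}(\Lambda_{v'})\ne\emptyset\big],$$
where $e=(v,u)$ and $e'=(v',u)$ are independent edges at a uniform $u$.

Label each $v$ by a random element of $\Lambda_v$. Independently, for each $u$ choose a random edge $e'=(v',u)$, and label $u$ by the image under $\pi_{e'}$ of a random element of $\Lambda_{v'}$. Use arbitrary labels when these sets are empty. The expected fraction of satisfied edges is at least $p^8/36$ times the displayed probability. That probability is therefore at most $p^2$. Thus
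$$\mathbb E_u\|\mathbb E_{e\ni u}c_e\|^2\le4t^3p^{3/2}+2p^2\le6t^3p^{3/2},$$
and (3) follows from (4). ∎

The next lemma is a form of the bound on multiply intersecting families used in [DGKR]. We include a short proof by the coupling method of Marton [M].

LEMMA 4. *If $\mathcal F$ is a family of subsets of $\Sigma_L$ with $\mu_p(\mathcal F)\ge\zeta>0$, then there are $D+1$ members of $\mathcal F$, not necessarily distinct, whose union omits at most $\frac12D^2(D+1)^2\ln(1/\zeta)$ labels.*

PROOF. Let $\nu$ be $\mu_p$ conditioned on $\mathcal F$. We generate $x_1,\dots,x_{D+1}$ one label at a time. At label $\sigma$, let $p_{i\sigma}$ be the $\nu$-probability of including $\sigma$, given the decisions already made for $x_i$. Lay arcs of lengths $p_{i\sigma}$ end to end around a circle of length 1. Choose a uniform point of the circle, and put $\sigma$ in $x_i$ if the $i$th arc contains it. Each $x_i$ then has law $\nu$.

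The chain rule for relative entropy and Pinsker's inequality give $2\sum_\sigma\mathbb E(p_{i\sigma}-p)^2\le\ln(1/\zeta)$ for each $i$. The label $\sigma$ can be omitted only when $\sum_ip_{i\sigma}<1$. In that case the average over $i$ of $(p_{i\sigma}-p)^2$ is at least $(1/D-1/(D+1))^2$. Hence the expected number of omitted labels obeys the stated bound. ∎

LEMMA 5. *For every $\eta\in(0,1)$ there is an integer $D_0\ge2/\eta$ with the following property. For every positive multiple $D$ of $D_0$ there are a constant $r$, itself a multiple of $D_0$, and a polynomial reduction that constructs from a 3-SAT formula*

- *a set $X$, of size $nD$ say;*
- *$r$ partitions of $X$, not necessarily distinct, each into $n$ blocks of size $D$;*
- *a family of nonempty subsets of $X$, called traps, each of size at most $D+2$.*

*These satisfy:*

(a) *If the formula is satisfiable, some set of at most $(1+\eta)n$ elements meets every block and every trap.*

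(b) *If it is not, every $T\subseteq X$ is disjoint from at least a fraction $e^{-|T|/n}-\eta$ of the $rn$ blocks.*

(c) *If it is not, every $T\subseteq X$ with $|T|\ge\eta|X|$ contains a trap.*

PROOF. Choose $t$ with $2t^{-1/2}\le\eta/3$. Choose a multiple $D_0$ of $t$ with $D_0\ge\max(2t,2/\eta)$ and $4t^2D_0^{-1/4}\le\eta/3$. Given $D=th$, apply the 2-to-1 Games Theorem with $\delta\le\min(p^{10}/36,\eta p)$. One further bound on $\delta$, depending only on $D$ and $\eta$, will be imposed in the proof of (c).

*The elements.* Represent the experiment by the uniform distribution on a set $\Omega=R\times\Omega_0$, where $\Omega_0$ has bounded size. Put $X=\Omega\times[t]\times[h]$ and $n=|\Omega|$. The element $(\omega,i,j)$ is an *occurrence* of the literal $(v_i,x_{ij})$ produced by the outcome $\omega$. By repeating all outcomes equally often, we arrange that each literal has at least $3D^2/\eta$ occurrences. Since the game has bounded degree, each literal has at most some constant number $J$ of occurrences.

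*The partitions.* Color the literals greedily with $JD$ colors so that distinct literals of the same outcome have different colors. Number the occurrences of each literal. Choose a permutation of $[\ell]$ for each color and each $\ell\le J$, and apply it to the occurrences of every literal that has this color and exactly $\ell$ occurrences. This defines a permutation of $X$. The images of the sets $\{\omega\}\times[t]\times[h]$ form a partition. List the partitions arising from all choices, each $D_0$ times. Their number $r$ is a constant.

*The traps.* These and their analysis follow [DGKR]. Take two edges $e=(v,u)$ and $e'=(v',u)$, possibly equal, and sets $x_1,\dots,x_{D+1},x'$ such that
$$\pi_{e'}^{-1}\Big(\pi_e\big(\Sigma_L-\textstyle\bigcup_ix_i\big)\Big)\subseteq x'.$$
Any choice of one occurrence of each of $(v,x_1),\dots,(v,x_{D+1}),(v',x')$, with repetitions allowed, is a trap. There are at most $|X|^{D+2}$ traps, and they can be listed in polynomial time.

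To prove (a), take all occurrences of true literals, and all occurrences of literals $(v,x)$ with $v\notin L'$. There are at most $(p+\delta)|X|\le(1+\eta)n$ of them. Every block carries the literals of one outcome, so it is met. Consider a trap with $v,v'\in L'$. If no $x_i$ contains the label of $v$, then $x'$ contains the label of $v'$. So every trap is met.

For (b) and (c), let $F_v(x)$ be the fraction of the occurrences of $(v,x)$ that lie in $T$. Then $\mathbb E_vm_v=|T|/|X|=p|T|/n$.

A uniform block is obtained by choosing $\omega$ and then a uniform occurrence of each of its literals. By the coloring, these draws are independent, except that a repeated literal is sampled without replacement. Fully independent draws would repeat an occurrence with probability at most $\eta/3$. The block therefore misses $T$ with probability at least $\mathbb E\prod_{i,j}(1-F_{v_i}(x_{ij}))-\eta/3$. Lemma 3 now gives (b).

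For (c), suppose that $|T|\ge\eta|X|$ and that $T$ contains no trap. Let $\mathcal F_v=\{x:F_v(x)>0\}$, and call $v$ *dense* if $\mu_p(\mathcal F_v)\ge\eta/2$. At least a fraction $\eta/2$ of $L$ is dense. For each dense $v$, Lemma 4 supplies $D+1$ members of $\mathcal F_v$ whose set $B_v$ of omitted labels has size at most a constant $b=b(D,\eta)$.

Let $u$ have a dense neighbor, and fix one edge $e'=(v',u)$ with $v'$ dense. For every edge $e=(v,u)$ with $v$ dense, no member of $\mathcal F_{v'}$ contains $\pi_{e'}^{-1}(\pi_e(B_v))$, since $T$ contains no trap. In particular, $B_v\ne\emptyset$. Choose a maximal pairwise disjoint collection among these sets $\pi_e(B_v)$, and let it have $\ell$ members. Their preimages under $\pi_{e'}$ are disjoint and have size at most $2b$. Hence
$$\eta/2\le\mu_p(\mathcal F_{v'})\le(1-p^{2b})^\ell,$$
and $\ell\le\ell_0=p^{-2b}\ln(2/\eta)$. The union of the collection has at most $b\ell_0$ labels and meets every one of the sets $\pi_e(B_v)$.

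Label $u$ by a random element of this union, and each dense $v$ by a random element of $B_v$. The expected fraction of satisfied edges is at least $\eta/(2b^2\ell_0)$. Taking $\delta$ smaller than this number gives a contradiction. ∎

**5. Complexity results.** We now show that the coefficient in Theorem 1 cannot be improved. Fix $f\in(0,1)$ and $0<\varepsilon<\min(1,\beta(f)-1)$, and consider the following problem.

*Good dominating set for squared graphs* $(GDS^2(f,\varepsilon))$. INSTANCE: A graph $G=(V,E)$ and a positive integer $k\le\varepsilon|V|$ such that either

(i) $\gamma(G)\le k$, or

(ii) every $f$-good set has more than $(\beta(f)-\varepsilon)k$ vertices.

QUESTION: Does (i) hold?

THEOREM 2. *$GDS^2(f,\varepsilon)$ is NP-hard.*

PROOF. We reduce from 3-SAT. Choose a rational $\eta$ with $0<\eta<\min(\varepsilon,f/3)$ and
$$\frac{\beta(f-3\eta)-3\eta}{(1+\eta)^4}>\beta(f)-\varepsilon.\tag{5}$$

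We apply Lemma 5 twice to the same formula. The first application has block size $D\ge4\beta(f)$. It gives a set $X$ and $r$ partitions, whose blocks we denote by $P_s(i)$, $s\in[r]$, $i\in[n]$. The second application has *block size $r$*, and gives a set $X'$. Using one of its partitions, identify $X'$ with $[m]\times[r]$ so that the sets $\{j\}\times[r]$ are blocks. A solution of the second system thus selects, for each $j$, one of the partitions of the first.

Let $Y=X\times[n]\times X'$. Call $(a,i,j,s)$ and $(a',i',j',s')$ *related* if
$$j=j',\qquad a'\in P_s(i),\qquad a\in P_{s'}(i').$$
This relation is symmetric. Each element is related to exactly $d=Dr$ elements, possibly including itself, because $a'$ and $s'$ determine $i'$. Put $k_0=n^2m$, so that $|Y|=dk_0$, and set $k=\lfloor(1+\eta)^2k_0\rfloor$.

The graph $G$ has three kinds of vertices.

- The *core* vertices are the elements of $Y$. Distinct related elements are adjacent.
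- There is a *guard* for each choice of a trap $Q'$ of $X'$ together with, for each $z\in Q'$, an index $i_z\in[n]$ and a trap $Q_z$ of $X$. It is adjacent to the core vertices $(a,i_z,z)$ with $z\in Q'$ and $a\in Q_z$.
- Each $y\in Y$ has $M$ *clients*, each adjacent to the $d$ core vertices related to $y$. Here $M=\lceil n_0/\eta\rceil$, where $n_0$ is the number of core vertices and guards.

There are no other edges. Since $D$ and $r$ are constants, the construction takes polynomial time. Note that
$$k\le|Y|\le n_0\le\eta|V|.$$
Also, every closed neighborhood contains at most $(D+2)(r+2)\le(1+\eta)^2d$ core vertices.

Suppose the formula is satisfiable. Let $C\subseteq X$ and $C'\subseteq X'$ be given by Lemma 5(a). The set $C\times[n]\times C'$ has at most $k$ elements. Given $(a,i,j,s)\in Y$, choose $a'\in C\cap P_s(i)$, then $s'$ with $(j,s')\in C'$, and then $i'$ with $a\in P_{s'}(i')$. The element $(a',i',j,s')$ is in our set and is related to the given one. Thus all core vertices and clients are dominated. A guard is dominated by $(a,i_z,z)$, where $z\in Q'\cap C'$ and $a\in Q_z\cap C$. So (i) holds.

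Now suppose the formula is not satisfiable, and let $S$ be $f$-good. Since $|Y|\ge dk/4\ge\beta(f)k$, we may assume $|S|\le|Y|$. Put $T=S\cap Y$ and write $|T|=\xi k_0$. We make two claims.

*Claim 1. At least $(e^{-\xi}-\eta)|Y|$ core vertices are related to no member of $T$.*

For $a\in X$ and $j\in[m]$, let $T_{aj}$ be the set of all $a'$ such that $(a',i',j,s')\in T$ for some $i',s'$ with $a\in P_{s'}(i')$. Each member of $T$ contributes to $D$ of these $nDm$ sets, so their average size is at most $\xi n$. The vertex $(a,i,j,s)$ is related to no member of $T$ exactly when $P_s(i)\cap T_{aj}=\emptyset$. By Lemma 5(b) and convexity, the fraction of such vertices is at least
$$\mathbb E_{a,j}\,e^{-|T_{aj}|/n}-\eta\ge e^{-\xi}-\eta.$$

*Claim 2. The set $U=Y-N(S)$ has fewer than $2\eta|Y|$ elements.*

Suppose not. Call $z\in X'$ *rich* if, for some index $i_z$, at least $\eta|X|$ elements $a$ have $(a,i_z,z)\in U$. At least $\eta|X'|$ elements are rich, so by Lemma 5(c) there is a trap $Q'$ consisting of rich elements. By the same lemma, each $z\in Q'$ has a trap $Q_z$ with $Q_z\times\{i_z\}\times\{z\}\subseteq U$. The corresponding guard has neighbors, and all of them lie outside $N(S)$. It is therefore more than two steps from $S$, which is impossible since $S$ dominates $G^2$.

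By the two claims, at least $(e^{-\xi}-3\eta)dk_0$ core vertices either belong to $T$ or are adjacent to $S-T$. Hence
$$(e^{-\xi}-3\eta)\,dk_0\le|T|+(1+\eta)^2d\,|S-T|.$$
Add $\xi dk_0=d|T|$ to both sides, and use $d+1\le(1+\eta)^2d$. This gives
$$|S|\ge\frac{\xi+e^{-\xi}-3\eta}{(1+\eta)^2}\,k_0\ge\frac{\xi+e^{-\xi}-3\eta}{(1+\eta)^4}\,k.\tag{6}$$

It remains to bound $\xi$ from below. The set $N(S)$ contains at most $\eta|V|$ core vertices and guards, and at most $\eta|V|$ clients that belong to $S$. Every other client in $N(S)$ is adjacent to $T$, and by Claim 1 there are at most $(1-e^{-\xi}+\eta)|V|$ of these. Since $S$ is $f$-good, $1-e^{-\xi}\ge f-3\eta$. The function $\beta$ is increasing, so
$$\xi+e^{-\xi}=\beta(1-e^{-\xi})\ge\beta(f-3\eta).$$
Now (5) and (6) give (ii). ∎

COROLLARY 2. *Fix $f\in(0,1)$ and $1\le b<\beta(f)$. Consider polynomial algorithms for the $k$-center problem that, whenever $W^*>0$, return at most $bk$ centers and leave every vertex at distance less than $3W^*$.*

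(a) *Unless $P=NP$, no such deterministic algorithm always leaves at least $f|V|$ vertices at distance less than $2W^*$.*

(b) *Unless $NP=RP$, no such randomized algorithm always has expected average distance at most $(2-f)W^*$.*

*Both statements hold even if all distances between distinct vertices are 1, 2 or 3.*

PROOF. By increasing $b$ slightly we may assume it is rational. Choose a rational $f'\in(0,f)$ and $\varepsilon\in(0,1)$ with $b<\beta(f')-\varepsilon$ and $f'+b\varepsilon<f$. Given an instance of $GDS^2(f',\varepsilon)$, let $w$ be the shortest path distance in $G$, truncated at 3. Run the algorithm, and accept if its output $S$ is $f'$-good and has at most $bk$ vertices.

In case (ii) we never accept. In case (i), $W^*=1$ and $S$ dominates $G^2$. An algorithm as in (a) then makes us accept. For (b), the average distance is $2-(|N(S)|+|S|)/|V|$, so $\mathbb E|N(S)|\ge(f-b\varepsilon)|V|$. We therefore accept with probability at least $f-b\varepsilon-f'$, which is a positive constant. ∎

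Since $\beta(f)>1$ for every $f>0$, the corollary applies with $b=1$ and arbitrarily small $f$. Thus, unless $NP=RP$, among polynomial algorithms with $k$ centers and a worst case factor below 3, the factor 2 of [HS] is best possible for the average vertex as well as for the worst one.

**6. Summary.** We have found the exact price, in centers, of requiring a dominating set of $G^2$ to dominate a fixed fraction of $G$. In the formula $\lambda+e^{-\lambda}$, the first term pays for the partial cover, and the second pays for a strong stable set in the part of the graph that the cover misses. The reduction shows that both payments can be forced in the same graph. Our results concern fixed $f$. With exactly $k$ centers, the fraction that can be guaranteed in polynomial time is not bounded away from zero unless $P=NP$, and we have not determined the rate at which it decreases with $k$.
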